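\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\renewcommand{\b}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Et}{E_{\bm{\theta}}}
\newcommand{\Pt}{P_{\bm{\theta}}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{How Much of the Driving Noise Must Be Lost?
Long-Term Interrogation of Sigmoid Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how well the driving noise of a recurrent neural network with unknown weights
can be recovered online when the stimuli are planned for the long term. The network has
a regular odd sigmoid non-linearity, such as $\tanh$. Gaussian noise enters before the
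non-linearity, and the activities are observed exactly. The loss is the accumulated
normalized posterior variance of the noise. For a known horizon $T$ and no input delays
we determine the optimal expected loss up to an additive constant, uniformly in $T$ and
in the symmetric convex control domain. It is attained by one probe per input channel,
followed by a fixed feedback from a single neuron. With $p$ recurrent regressors the
optimum is $p\ln T+O(1)$ on a fixed domain. For $\tanh$ networks in which every neuron
receives input, it falls to $\ln T+O(1)$ once the amplitude may reach a large enough
multiple of $\ln T$. We also treat experiments that run forever, with arbitrary delays,
$p\ge2$ and amplitudes at most $t^{\gamma+o(1)}$. There the upper limit of the loss
divided by $\ln T$ is almost surely at least $\max\{1,2-2\gamma\}$, and one stimulus
sequence attains this value for almost all $\tanh$ networks.
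\end{abstract}

\section{Introduction}\label{s:intro}

Stimuli are usually designed to reveal the parameters of a system. Sometimes, however,
the object of interest is the hidden signal that drives the system, and the parameters
are a nuisance. Independent component analysis of the sources behind a recurrent neural
network (RNN) is an example \cite{poczos09}.

P\'oczos and L\H{o}rincz \cite{poczos08} posed this noise identification task for RNNs
and solved its one-step version. Their greedy rule minimizes the quadratic form that the
greedy rule for parameter learning maximizes. They left the long-term problem open and
suggested a heuristic: learn the parameters for $\tau$ steps, then switch to the greedy
noise rule or to zero input. The journal version \cite{poczos09} adds the squared error
(A-optimality) criterion and joint estimation. As far as we know, neither the optimal
long-term loss nor a policy attaining it has been found. Later work on input design for
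dynamical systems \cite{wagenmaker20,blanke22,ito26} aims at the parameters, and the
guarantee of \cite{mussmann26} for myopic Bayesian design concerns static regression.

Each noise sample is recovered only in part, and a fraction of its variance stays
unexplained. We add up these fractions and ask: \emph{how many of the first $T$ noise
samples must be lost, and which stimuli lose the fewest?} The classical theory of
accumulated least squares errors \cite{lai82,wei87,rissanen84} suggests $\ln T$ for each
excited regressor. The noise itself excites all $p$ recurrent regressors, so one expects
$p\ln T$. We show that this is correct on a fixed control domain. Slowly growing
amplitudes change the answer. A saturated neuron still reports its noise through the
invertible non-linearity, but it hardly passes that noise on, and so its outgoing weights
need not be learned separately.

Our contributions concern the sigmoid networks defined in Section~\ref{s:model}.
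(i) We prove a lower bound on the loss of every adaptive policy. On a fixed domain it
shows that zero input is optimal up to an additive constant.
(ii) For a known horizon and no input delays we give an explicit formula for the optimal
loss, and a policy attaining it. The error is bounded uniformly over all horizons, input
matrices and symmetric convex domains.
(iii) For $\tanh$ networks in this setting the coefficient of $\ln T$ can drop from $p$
to $1$ at amplitudes of order $\ln T$. We find the sharp worst-case amplitude for
normalized input weights, and show that the coefficient is NP-hard to compute.
(iv) For experiments without a horizon, with $p\ge2$ and amplitudes at most
$t^{\gamma+o(1)}$, the coefficient (as an almost sure upper limit) is at least
$\max\{1,2-2\gamma\}$. This is sharp for almost all $\tanh$ networks.

Section~\ref{s:model} describes the model and Section~\ref{s:bayes} the loss. The lower
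bound is proved in Section~\ref{s:lower}. Sections~\ref{s:known} and~\ref{s:free} treat
interrogation with and without a horizon. In Section~\ref{s:disc} we discuss related
uses of saturation and the limits of our results.

\section{The Model}\label{s:model}

We use the network of \cite{poczos08}. It has $d$ neurons with observed activities
$\b r_t\in\R^d$ and a control $\b u_t\in\R^c$. For $t\ge1$,
\begin{equation}\label{e:model}
\b r_t=g(\b y_t),\qquad \b y_t=\b F\b z_t+\b v_t+\b e_t,\qquad
\b v_t=\sum_{j=0}^J\b B_j\b u_{t-j}.
\end{equation}
Here $\b z_t=[\b r_{t-1-I};\ldots;\b r_{t-1}]\in\R^p$ collects the $p=d(I+1)$ recurrent
regressors. The driving noises $\b e_t$ are independent $\N(\b0,\b V)$ variables with
$\b V\succ0$. The initial activities are fixed points of $[-1,1]^d$, and $\b u_t=\b0$
for $t\le0$.

The known function $g$ acts on each coordinate. We assume throughout that $g$ is odd and
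continuously differentiable, that $g'$ is positive and non-increasing on $[0,\infty)$,
and that $g(s)\to1$ as $s\to\infty$. We also assume that for some $\kappa\ge1$
\begin{equation}\label{e:g}
|\ln g'(s)-\ln g'(s')|\le\kappa|s-s'|\quad(s,s'\in\R),\qquad
1-g(s)\le\kappa/s\quad(s>0).
\end{equation}
Examples are $\tanh s$, $\frac2\pi\arctan s$ and $s/(1+|s|)$. Integrating the first
condition gives
\begin{equation}\label{e:incr}
|g(s+\delta)-g(s)|\le g'(s)\,e^{\kappa|\delta|}.
\end{equation}

The unknown parameter is $\bm\theta=\{\b A,\b V\}$, where
$\b A=[\b F,\b B_J,\ldots,\b B_0]$. Let $\F_t$ be generated by $\b r_1,\ldots,\b r_t$ and
an independent random seed. A \emph{policy} chooses an $\F_{t-1}$-measurable $\b u_t$.
The symbols $\Pt$ and $\Et$ refer to fixed parameters. We write $|\cdot|$ for the
Euclidean norm, $\|\cdot\|$ for the operator norm, and
\[
\omega=1+\|\b F\|+\|\b V\|+\|\b V^{-1}\|.
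\]
The letter $C$ denotes positive constants, which may change from line to line. They
depend only on $d,c,I,J,g$ and the prior precision $\b K_0$ introduced below.

Two Gaussian estimates will be used repeatedly:
\begin{equation}\label{e:gauss}
\Et\, e^{8\kappa|\b e_t|_\infty}\le e^{C\omega},\qquad
\Pt\big(|r_{t,i}|\ge\tfrac12\,\big|\,\F_{t-1}\big)\ge\rho:=e^{-C\omega}.
\end{equation}
The first follows from the normal moment generating function. For the second, note that
$g(2\kappa)\ge\frac12$. The probability that a normal variable of variance
$V_{ii}\ge1/\omega$ lies outside $(-2\kappa,2\kappa)$ is smallest when its mean is zero,
and it is then at least $e^{-C\omega}$.

\section{The Bayesian Loss}\label{s:bayes}

Put $\b x_t=[\b z_t;\b u_{t-J};\ldots;\b u_t]$, so that
$\b y_t=g^{-1}(\b r_t)=\b A\b x_t+\b e_t$. We take the conjugate prior of
\cite{poczos08}. The matrix $\b V$ is inverted Wishart with $n_0$ degrees of freedom.
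Given $\b V$, the matrix $\b A$ is normal with mean $\b M_0$, row covariance $\b V$ and
column precision $\b K_0\succ0$. Under any policy, the law of $\b A$ given $\b V$ and
$\F_t$ has the same form, with
\[
\b K_t=\b K_{t-1}+\b x_t\b x_t^\top,\qquad
\b M_t=(\b M_{t-1}\b K_{t-1}+\b y_t\b x_t^\top)\b K_t^{-1}.
\]
Consequently, given $\b V$ and $\F_t$,
\[
\b e_t\sim\N(\b y_t-\b M_t\b x_t,\;h_t\b V),\qquad
h_t=\b x_t^\top\b K_t^{-1}\b x_t\in[0,1).
\]
Thus $h_t$ is the fraction of the variance of $\b e_t$ left unexplained at time $t$. Our
loss is the effective number of lost samples,
\[
N_T=\sum_{t=1}^Th_t .
\]
Let $E$ include the average over the prior. The posterior above shows that all
$\F_t$-measurable estimates $\hat{\b e}_t$ satisfy
\begin{equation}\label{e:risk}
\frac1d\,E\sum_{t=1}^T(\b e_t-\hat{\b e}_t)^\top\b V^{-1}(\b e_t-\hat{\b e}_t)\ge EN_T,
\end{equation}
with equality for $\hat{\b e}_t=\b y_t-\b M_t\b x_t$. The noise rule of \cite{poczos08}
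minimizes $\b x_t^\top\b K_{t-1}^{-1}\b x_t=h_t/(1-h_t)$, so it is the greedy rule for
$N_T$.

We compare $N_T$ with determinants, using the formula
\begin{equation}\label{e:var}
\b x^\top\b K^{-1}\b x=\max_{\bm\ell}\,(2\bm\ell^\top\b x-\bm\ell^\top\b K\bm\ell).
\end{equation}
Part (a) of the next lemma is the standard argument of \cite{lai82}.

\begin{lem}\label{l:det}
(a) If $\b H_t=\b H_{t-1}+\b a_t\b a_t^\top$ and $\b H_s\succ0$, then
\[
\sum_{t=s+1}^T\b a_t^\top\b H_t^{-1}\b a_t\le\ln\det\b H_T-\ln\det\b H_s .
\]
(b) If a matrix $\b R$ with $k$ rows satisfies $\b R\b K_0\b R^\top\preceq\b I$ and
$|\b R\b x_t|\le1$ for $t\le T$, then
\[
N_T\ge\ln\det\Big(\b I+\sum_{t=1}^T\b R\b x_t\b x_t^\top\b R^\top\Big)-k .
\]
\end{lem}

\begin{proof}
Let $s_t=\b a_t^\top\b H_{t-1}^{-1}\b a_t$. Then
$\b a_t^\top\b H_t^{-1}\b a_t=s_t/(1+s_t)$ and $\det\b H_t=(1+s_t)\det\b H_{t-1}$. This
gives (a).

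For (b) take $\b a_t=\b R\b x_t$ and $\b H_0=\b I$, so that
$\b R\b K_t\b R^\top\preceq\b H_t$. Restricting \eqref{e:var} to the range of
$\b R^\top$ yields $h_t\ge s_t/(1+s_t)$. By the Cauchy--Schwarz inequality and the
Sherman--Morrison formula,
\[
\ln(1+s_t)-\frac{s_t}{1+s_t}\le\frac{s_t^2}{1+s_t}
\le\frac{\b a_t^\top\b H_{t-1}^{-2}\b a_t}{1+s_t}=\tr\b H_{t-1}^{-1}-\tr\b H_t^{-1}.
\]
The right-hand sides add up to at most $k$. \qed
\end{proof}

Let $\b W_T=\sum_{t=1}^T\b z_t\b z_t^\top$. Applying (b) with $\b R\b x_t$ equal to a
small constant multiple of $\b z_t$, we obtain, for controls of any size,
\begin{equation}\label{e:W}
N_T\ge\ln\det(\b I+\b W_T)-C .
\end{equation}

\section{A Lower Bound for All Policies}\label{s:lower}

The answer to our question will be expressed by the functions
\begin{equation}\label{e:Lambda}
\begin{split}
w_T(s)&=\ln\big(1+Tg'(s)^2\big),\\
\Lambda_T(\b v)&=\ln T+(I+1)\sum_{i=1}^dw_T(v_i)-\min_{1\le i\le d}w_T(v_i).
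\end{split}
\end{equation}
In words, one regressor belonging to the most saturated neuron costs $\ln T$. Each of
the other $p-1$ regressors costs $w_T(v_i)$, where $v_i$ is the input to its neuron. By
\eqref{e:g}, $w_T$ is $2\kappa$-Lipschitz. Hence $\Lambda_T$ is $C$-Lipschitz, and for
all $T\ge1$
\begin{equation}\label{e:Lprop}
\Lambda_T(\b v)\ge\ln T,\qquad \Lambda_T(\b v)\ge p\ln T-C(1+|\b v|).
\end{equation}

Fix $\bm\theta$ and a policy. Let $\bm\mu_t$ and $\bm\Sigma_t$ be the mean and the
covariance of $\b r_t$ given $\F_{t-1}$. We begin with a single time step.

\begin{lem}\label{l:step}
For all $t,T\ge1$ and every neuron $k$,
\begin{align*}
\ln\det\big(\b I+\tfrac T2\bm\Sigma_t\big)&\ge\sum_iw_T(v_{t,i})-C\omega,\\
\ln\det\big(\b I+\tfrac T2(\bm\Sigma_t+\bm\mu_t\bm\mu_t^\top)\big)
&\ge\ln T+\sum_{i\ne k}w_T(v_{t,i})-C\omega .
\end{align*}
\end{lem}

\begin{proof}
We condition on $\F_{t-1}$ and drop the index $t$. Define diagonal matrices by
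$D_{ii}=g'(v_i)^2$ and $G_{ii}=\Et\, g'(y_i)$. Gaussian integration by parts gives
$\operatorname{Cov}(\b r,\b e)=\b G\b V$. Therefore
$\bm\Sigma-\b G\b V\b G=\operatorname{Cov}(\b r-\b G\b e)\succeq0$. By \eqref{e:g} and
Jensen's inequality,
\[
G_{ii}\ge g'(v_i)\exp(-\kappa\Et|y_i-v_i|)\ge e^{-C\omega}g'(v_i).
\]
Since $\b V\succeq\b I/\omega$, we get $\bm\Sigma\succeq e^{-C\omega}\b D$. This proves
the first claim.

It also shows that the second determinant is at least $e^{-C\omega}$ times
\begin{align*}
\det(\b I+T\b D+T\bm\mu\bm\mu^\top)
&=\Big(1+\sum_i\frac{T\mu_i^2}{1+TD_{ii}}\Big)\prod_i(1+TD_{ii})\\
&\ge T(D_{kk}+\mu_k^2)\prod_{i\ne k}(1+TD_{ii}).
\end{align*}
By \eqref{e:incr} and \eqref{e:gauss}, $\Sigma_{kk}\le e^{C\omega}D_{kk}$ and
$\Sigma_{kk}+\mu_k^2\ge\rho/4$. Thus $D_{kk}+\mu_k^2\ge e^{-C\omega}$. \qed
\end{proof}

To pass from conditional moments to the observed data we use Tropp's supermartingale
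method \cite{tropp11}. It rests on the following consequence of Lieb's concavity
theorem, stated in \cite{tropp11}: for a fixed symmetric matrix $\b H$ and a bounded
random symmetric matrix $\b X$,
$E\tr\exp(\b H+\b X)\le\tr\exp(\b H+\ln Ee^{\b X})$.

\begin{lem}\label{l:chernoff}
There is a random variable $\xi\ge0$ with $\Et\xi\le C$ such that, for all $T$,
\[
\xi\b I+\sum_{t=1}^T\b z_{t+1}\b z_{t+1}^\top\succeq
\frac12\sum_{t=1}^T\Et\big[\b z_{t+1}\b z_{t+1}^\top\,\big|\,\F_{t-1}\big].
\]
\end{lem}

\begin{proof}
Let $\b X_t=\b z_{t+1}\b z_{t+1}^\top/p$ and $\bar{\b X}_t=\Et[\b X_t|\F_{t-1}]$. Since
$0\preceq\b X_t\preceq\b I$, we have $e^{-\b X_t}\preceq\b I-\b X_t/2$. Operator
monotonicity of the logarithm gives
$\ln\Et[e^{-\b X_t}|\F_{t-1}]\preceq-\bar{\b X}_t/2$. Put
$\b Y_T=\sum_{t\le T}(\bar{\b X}_t/2-\b X_t)$. By the quoted inequality,
$\tr\exp\b Y_T$ is a positive supermartingale starting from $p$. The maximal inequality
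yields $\Pt(\sup_{T\ge0}\lambda_{\max}(\b Y_T)>s)\le pe^{-s}$. Take
$\xi=p\sup_{T\ge0}\lambda_{\max}(\b Y_T)$. \qed
\end{proof}

These two lemmas lead to a bound along every sample path.

\begin{thm}\label{t:lower}
Let $I,J\ge0$. For every $\bm\theta$ and every policy there is a random variable
$\Xi\ge0$ with $\Et\Xi\le C\omega$ such that, almost surely,
\[
N_T\ge\frac1T\sum_{t=1}^T\Lambda_T(\b v_t)-\Xi\qquad\text{for all }T\ge1 .
\]
\end{thm}

\begin{proof}
Fix $T$. For $0\le j\le I$ let
\[
\b H^{(j)}=\b I+\sum_{t=1}^T[\b r_{t-j};\ldots;\b r_t][\b r_{t-j};\ldots;\b r_t]^\top .
\]
We have $(1+\xi)\b H^{(j)}\succeq\b H^{(j)}+\xi\b I$. Take principal submatrices in
Lemma~\ref{l:chernoff}. For $j=0$ this gives
\begin{equation}\label{e:H0}
(1+\xi)\b H^{(0)}\succeq\b I+\tfrac12\sum_t(\bm\Sigma_t+\bm\mu_t\bm\mu_t^\top).
\end{equation}
For $j\ge1$ write $\b f=[\b f';\b f'']$, where $\b f''\in\R^d$ multiplies $\b r_t$. The
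older activities are $\F_{t-1}$-measurable, and a second moment is at least the
variance. Hence
\[
(1+\xi)\,\b f^\top\b H^{(j)}\b f\ge
(\b f'')^\top\Big(\b I+\tfrac12\sum_t\bm\Sigma_t\Big)\b f''.
\]
Minimizing over $\b f'$, we see that the Schur complement of the upper left block of
$\b H^{(j)}$ is at least $(1+\xi)^{-1}(\b I+\frac12\sum_t\bm\Sigma_t)$.

The upper left block is $\b H^{(j-1)}$ with time shifted by one. Adding the missing last
term makes it dominate $\b H^{(j-1)}$, and multiplies its determinant by at most $1+p$.
Therefore
\[
\ln\det\b H^{(j)}\ge\ln\det\b H^{(j-1)}
+\ln\det\Big(\b I+\tfrac12\sum_t\bm\Sigma_t\Big)-d\ln(1+\xi)-C .
\]
The same shift argument gives $\ln\det(\b I+\b W_T)\ge\ln\det\b H^{(I)}-C$. Together
with \eqref{e:W} and \eqref{e:H0}, this yields
\begin{align*}
N_T\ge{}& I\ln\det\Big(\b I+\tfrac12\sum_t\bm\Sigma_t\Big)
+\ln\det\Big(\b I+\tfrac12\sum_t(\bm\Sigma_t+\bm\mu_t\bm\mu_t^\top)\Big)\\
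&-p\ln(1+\xi)-C .
\end{align*}
Since $\ln\det$ is concave, any $\b X_1,\ldots,\b X_T\succeq0$ satisfy
\[
\ln\det\Big(\b I+\tfrac12\sum_t\b X_t\Big)\ge
\frac1T\sum_t\ln\det\big(\b I+\tfrac T2\b X_t\big).
\]
Apply this to both determinants. Then use Lemma~\ref{l:step} for each $t$, with $k$
minimizing $w_T(v_{t,k})$. The theorem follows with $\Xi=C\omega+p\ln(1+\xi)$. \qed
\end{proof}

\begin{cor}\label{c:fixed}
Zero input gives $N_T\le p\ln T+C$. Every policy with $|\b u_t|\le a$ has
\[
\Et N_T\ge p\ln T-C\Big(\omega+a\sum_j\|\b B_j\|\Big).
\]
\end{cor}

\begin{proof}
Under zero input, $\b K_T-\b K_0$ has rank at most $p$ and norm at most $pT$. Now use
Lemma~\ref{l:det}(a). The second claim follows from Theorem~\ref{t:lower} and
\eqref{e:Lprop}. \qed
\end{proof}

On a fixed bounded domain, then, the $\tau$-step heuristics cannot improve the expected
accumulated loss of zero input by more than a constant, however $\tau$ is chosen. Note
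also that if $\b K_0$ is a multiple of the identity and the domain contains $\b0$, then
the greedy noise rule selects $\b u_t=\b0$ forever, because $\b K_t$ stays block diagonal.
Its expected loss is $p\ln T+O(1)$ on every such domain, however large.

\section{Optimal Interrogation for a Known Horizon}\label{s:known}

In this section $J=0$ and $\b B=\b B_0$, while $I$ is arbitrary. A \emph{domain} is a
compact convex set $\U=-\U\subset\R^c$ with non-empty interior. By
Theorem~\ref{t:lower}, the value to aim for is $\min_{\b u\in\U}\Lambda_T(\b B\b u)$.

Two obstacles arise. The matrix $\b B$ is unknown. Moreover, a constant input is an
additional regressor, which can cost a further multiple of $\ln T$. We remove the first
obstacle by probing along a basis of maximal volume, known as an Auerbach basis or
barycentric spanner \cite{awerbuch08}. We remove the second by making the input
proportional to the activity of the most strongly driven neuron. That neuron then holds
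itself, and the rest of the network, at the desired level. We call this scheme
\emph{latch interrogation}; see Table~\ref{tab:latch}. Ties are broken measurably.

\begin{table}[h!]
\centering
\caption{Latch interrogation for horizon $T$ and domain $\U$}\label{tab:latch}
\begin{tabular}{|l|}
\hline
\textbf{Probing} ($t=1,\ldots,c$)\\
\quad choose $\b u_1,\ldots,\b u_c\in\U$ maximizing $|\det[\b u_1,\ldots,\b u_c]|$\\
\quad apply them, and set
$\hat{\b B}=[\b y_1,\ldots,\b y_c][\b u_1,\ldots,\b u_c]^{-1}$\\
\textbf{Planning}\\
\quad choose $\b u^*\in\arg\min_{\b u\in\U}\Lambda_T(\hat{\b B}\b u)$, and set
$\b v=\hat{\b B}\b u^*$\\
\quad choose $k\in\arg\max_i|v_i|$; if $v_k<0$, change the signs of $\b u^*$ and $\b v$\\
\textbf{Latching} ($t=c+1,\ldots,T$)\\
\quad apply $\b u_t=r_{t-1,k}\,\b u^*$\\
\hline
\end{tabular}
\end{table}

All these controls lie in $\U$, and the change of sign does not affect $\Lambda_T$. By
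Cramer's rule, every $\b u\in\U$ is a combination of the probes with coefficients in
$[-1,1]$. Hence
\begin{equation}\label{e:eta}
\max_{\b u\in\U}|\hat{\b B}\b u-\b B\b u|_\infty\le
\eta:=\sum_{t=1}^c|\b F\b z_t+\b e_t|_\infty,\qquad \Et\eta\le C\omega .
\end{equation}
Since $\Lambda_T$ is Lipschitz,
\begin{equation}\label{e:plan}
\Lambda_T(\b v)\le\min_{\b u\in\U}\Lambda_T(\b B\b u)+C\eta .
\end{equation}

Write $q_t=r_{t,k}$. The noise may release the latch or flip its sign. The next lemma
shows that all regressors nevertheless stay nearly proportional to $q_{t-1}$.

\begin{lem}\label{l:latch}
There are $\F_c$-measurable numbers $\beta_1,\ldots,\beta_d\in[-1,1]$ such that, for all
$i$ and all $0\le j\le I$,
\[
\Et\Big[\sum_{t=c+1}^T(r_{t-1-j,i}-\beta_iq_{t-1})^2\,\Big|\,\F_c\Big]
\le e^{C(\omega+\eta)}\big(1+Tg'(v_i)^2\big).
\]
\end{lem}

\begin{proof}
We condition on $\F_c$, and write $\Omega$ for factors of the form $e^{C(\omega+\eta)}$.
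Let $a=v_k=|\b v|_\infty$. If $a<8\kappa$, then $g'(v_i)\ge g'(8\kappa)$ and
$\beta_i=0$ will do. Assume that $a\ge8\kappa$, and put $\beta_i=g(v_i)/g(a)$.

For $t>c$ we have $\b y_t=q_{t-1}\b v+\bm\zeta_t$, where
$|\bm\zeta_t|_\infty\le\eta+C\omega+|\b e_t|_\infty$ by \eqref{e:eta}. Thus
\begin{equation}\label{e:zeta}
\Et\,e^{8\kappa|\bm\zeta_t|_\infty}\le\Omega .
\end{equation}
Call a time $t\ge c$ \emph{locked} if $|q_t|\ge\frac12$, and a time $t>c$ \emph{quiet} if
$|\bm\zeta_t|_\infty\le a/4$. Suppose that $t-1$ is locked, that
$\sigma=\operatorname{sign}q_{t-1}$, and that $t$ is quiet. Then
$\sigma y_{t,k}\ge a/4$, so \eqref{e:g} gives
\begin{equation}\label{e:lock}
|q_t-\sigma|\le4\kappa/a\le\tfrac12 .
\end{equation}
In particular, $t$ is locked with the same sign.

By \eqref{e:zeta} and Markov's inequality, each time fails to be quiet with probability
at most $\delta=\Omega e^{-2\kappa a}$. We have
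$g'(v_i)\ge g'(a)\ge g'(0)e^{-\kappa a}$, and so $\delta\le\Omega g'(v_i)^2$ for every
$i$. Let $\pi_t$ be the probability that $t$ is not locked. By \eqref{e:gauss} and
\eqref{e:lock}, $\pi_t\le(1-\rho)\pi_{t-1}+\delta$. It follows that
$\sum_{t=c}^T\pi_t\le(1+T\delta)/\rho$.

Call $t$ \emph{regular} if $t-I-3$ is a locked time and $t-I-2,\ldots,t-1$ are quiet.
The expected number of irregular times in $(c,T]$ is at most
\[
(I+2)+\frac{1+T\delta}{\rho}+(I+2)T\delta\le\Omega\big(1+Tg'(v_i)^2\big).
\]
Each of them contributes at most $4$ to the sum in the lemma.

Now let $t$ be regular and $\sigma=\operatorname{sign}q_{t-I-3}$. For
$t-I-1\le n\le t-1$, repeated use of \eqref{e:lock} gives
$|q_{n-1}-\sigma|\le4\kappa/a$. Hence
$|y_{n,i}-\sigma v_i|\le4\kappa+|\bm\zeta_n|_\infty$, and by \eqref{e:incr}
\[
|r_{n,i}-\sigma g(v_i)|\le Cg'(v_i)e^{\kappa|\bm\zeta_n|_\infty}.
\]
The same holds for neuron $k$, with $g'(a)\le g'(v_i)$. Since
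\[
r_{n,i}-\beta_iq_{t-1}=\big(r_{n,i}-\sigma g(v_i)\big)
-\beta_i\big(q_{t-1}-\sigma g(a)\big),
\]
\eqref{e:zeta} shows that the regular times contribute at most $\Omega Tg'(v_i)^2$ in
expectation. \qed
\end{proof}

We can now state the main result. Let $\mathcal R(T,\U)$ be the infimum of $EN_T$ over
policies with values in $\U$. By \eqref{e:risk}, this is the Bayes risk optimized over
both the stimuli and the estimates.

\begin{thm}\label{t:main}
Let $J=0$. For every horizon $T$, domain $\U$ and parameter $\bm\theta$, latch
interrogation satisfies
\[
\Et N_T\le\min_{\b u\in\U}\Lambda_T(\b B\b u)+C\omega,
\]
whereas every policy with values in $\U$ satisfies
\[
\Et N_T\ge\min_{\b u\in\U}\Lambda_T(\b B\b u)-C\omega .
\]
The term $C\omega$ does not depend on $T$, $\U$ or $\b B$. If $n_0>d+1$, then
\[
\mathcal R(T,\U)=E\min_{\b u\in\U}\Lambda_T(\b B\b u)+O(1)
\]
uniformly in $T$ and $\U$.
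\end{thm}

\begin{proof}
The lower bound is contained in Theorem~\ref{t:lower}. For the upper bound we may assume
$T>c$, since $h_t\le1$.

Let $\b f_{j,i}\in\R^p$ be the coordinate vector with
$\b f_{j,i}^\top\b z_t=r_{t-1-j,i}$. Put $\b f_*=\b f_{0,k}$ and
$\b P=\b I-\b f_*\b f_*^\top$. For $t>c$ we have $\b x_t=\b S\b z_t$ with
$\b S=[\b I;\b u^*\b f_*^\top]$. Let $\lambda=\lambda_{\min}(\b K_0)$ and
\[
\b H_t=\lambda\b P+\sum_{s=c+1}^t\b z_s\b z_s^\top .
\]
Then $\det\b H_{c+1}=\lambda^{p-1}q_c^2$, which is almost surely positive. Since
$\b S\b P=[\b P;\b0]$, we have $\b S\b P\b S^\top\preceq\b I$, and hence
$\b K_t\succeq\b S\b H_t\b S^\top$. Formula \eqref{e:var} now gives
$h_t\le\b z_t^\top\b H_t^{-1}\b z_t$, whatever the size of $\b u^*$. By
Lemma~\ref{l:det}(a),
\begin{equation}\label{e:up}
N_T\le\ln\det\b H_T-\ln q_c^2+C .
\end{equation}

We have $-\ln q_c^2\le-\sum_i\ln r_{c,i}^2$. Concavity gives
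$|g(s)|\ge g(1)\min\{|s|,1\}$, and the density of $y_{c,i}$ is at most $\sqrt\omega$.
Therefore $\Et(-\ln q_c^2)\le C\omega$.

The vectors $\b f_*$ and $\b f_{j,i}-\beta_i\b f_*$, $(j,i)\ne(0,k)$, form a basis with
determinant $\pm1$. Hadamard's inequality in this basis yields
\[
\det\b H_T\le T\prod_{(j,i)\ne(0,k)}
\Big(\lambda+\sum_{t=c+1}^T(r_{t-1-j,i}-\beta_iq_{t-1})^2\Big).
\]
Take logarithms, and apply Jensen's inequality and Lemma~\ref{l:latch} to each factor.
Since $w_T(v_k)=\min_iw_T(v_i)$, we obtain
\[
\Et[\ln\det\b H_T\,|\,\F_c]\le\Lambda_T(\b v)+C(\omega+\eta).
\]
With \eqref{e:eta}, \eqref{e:plan} and \eqref{e:up}, this proves the upper bound.

Finally, if $n_0>d+1$, then $\b V$, $\b V^{-1}$ and $\b F$ are integrable under the
prior, so $E\omega<\infty$. Latch interrogation does not use $\bm\theta$, and averaging
the two bounds gives the last claim. \qed
\end{proof}

\subsection{Tanh Networks}

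For $g=\tanh$ we have $e^{-2|s|}\le g'(s)\le4e^{-2|s|}$, and so
\begin{equation}\label{e:tanh}
0\le w_T(s)-(\ln T-4|s|)_+\le\ln17 .
\end{equation}
Let $\b b_i^\top$ be the rows of $\b B$, and let $\U=(\ln T)\,\U_0$ for a fixed domain
$\U_0$. By Theorem~\ref{t:main}, the optimal value of $\Et N_T$ is $\chi\ln T+O(1)$,
where
\begin{equation}\label{e:chi}
\chi=\min_{\b u\in\U_0}\Big\{1+(I+1)\sum_{i=1}^d\big(1-4|\b b_i^\top\b u|\big)_+
-\min_i\big(1-4|\b b_i^\top\b u|\big)_+\Big\}.
\end{equation}
This number lies in $[1,p]$. If $p\ge2$, one copy of the largest term survives the
subtraction. Thus $\chi=1$ exactly when some $\b u\in\U_0$ has
$|\b b_i^\top\b u|\ge\frac14$ for all $i$. Any sufficiently large ball contains such a
vector if no row of $\b B$ vanishes. The greedy noise rule with isotropic $\b K_0$ is
then worse than the optimum by the asymptotic factor $p$.

To locate the threshold we use the zone theorem of Jiang and Polyanskii \cite{jiang17},
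in the form of \cite[Theorem~1.3]{ortega19}: for any $d$ unit vectors $\b b_i$ in a real
Hilbert space there is a unit vector $\b u$ with $|\b b_i^\top\b u|\ge\sin\frac{\pi}{2d}$
for all $i$.

\begin{cor}\label{c:tanh}
Let $g=\tanh$, $J=0$ and $p\ge2$.

(a) Let $\U_0$ be the ball of radius $\alpha$, and let $c\ge2$. Then $\chi=1$ for every
$\b B$ with unit rows if and only if $\alpha\ge1/(4\sin\frac{\pi}{2d})$.

(b) Let $\U_T$ be the ball of radius $a_T$, and let $n_0>d+1$. Then
$\mathcal R(T,\U_T)=\ln T+O(1)$ if and only if $\liminf_T a_T/(\ln T)^{1+1/c}>0$.

(c) Computing $\chi$ from a rational matrix $\b B$ is NP-hard, even for $I=0$ and
$\U_0=[-1,1]^c$.
\end{cor}

\begin{proof}
(a) Sufficiency follows from the zone theorem. For necessity, let the $\b b_i$ span $d$
equally spaced lines in a plane. Then every $\b u$ has
$\min_i|\b b_i^\top\b u|\le|\b u|\sin\frac{\pi}{2d}$.

(b) Each $\b b_i$ has a multivariate Student density under the prior. Hence
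$P(|\b b_i|\le s)$ lies between positive constant multiples of $\min\{1,s^c\}$. Let
$X=\min_{\b u\in\U_T}\Lambda_T(\b B\b u)-\ln T$, so that $0\le X\le p\ln T+C$. By
\eqref{e:tanh}, $X\ge\frac12\ln T$ if $|\b b_1|\le(\ln T)/(8a_T)$. By the zone theorem,
$X\le C$ if $\min_i|\b b_i|\ge(\ln T)/(4a_T\sin\frac{\pi}{2d})$. Therefore $EX$ is
bounded exactly when $\ln T\cdot\min\{1,(\ln T/a_T)^c\}$ is bounded. Now apply
Theorem~\ref{t:main}.

(c) Take a graph on the vertices $1,\ldots,c-1$. Give each edge $\{j,l\}$ a neuron with
input $(u_j-u_l)/8$, and add one neuron with input $u_c/4$. The expression in
\eqref{e:chi} is non-decreasing in each of its $d$ terms, so we may set $u_c=1$. It then
equals $1+\sum_{\{j,l\}}(1-|u_j-u_l|/2)$. This concave function attains its minimum at a
vertex of the cube. Hence $\chi-1$ is the number of edges minus the size of a maximum
cut, which is NP-hard to compute \cite{garey76}. \qed
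\end{proof}

\section{Interrogation without a Horizon}\label{s:free}

Latch interrogation fixes its gain in advance, using $T$. An experiment that runs
forever must keep raising the gain in order to keep the network saturated, and a change
of gain excites a new direction. We now determine the price. The delays $I$ and $J$ are
arbitrary again. A policy has \emph{growth at most} $\gamma\ge0$ if, almost surely,
$\limsup_t\ln|\b u_t|/\ln t\le\gamma$.

\begin{thm}\label{t:free}
Let $p\ge2$ and $\gamma\ge0$.

(a) For every $\bm\theta$ and every policy of growth at most $\gamma$, almost surely
\begin{equation}\label{e:free}
\limsup_{T\to\infty}\frac{N_T}{\ln T}\ge\max\{1,\,2-2\gamma\}.
\end{equation}

(b) Let $g=\tanh$, and fix a unit vector $\b u^\circ$. There is a deterministic control
sequence of growth at most $\gamma$ that gives equality in \eqref{e:free} almost surely,
for every $\bm\theta$ such that $\sum_j\b B_j\b u^\circ$ has no zero coordinate. These
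parameters have prior probability one.
\end{thm}

\begin{proof}
(a) Theorem~\ref{t:lower} and \eqref{e:Lprop} give the bound $1$. Consider a sample path
on which Lemma~\ref{l:chernoff}, Theorem~\ref{t:lower} and the growth condition hold.
Suppose that for some $\varepsilon>0$ and all large $T$
\begin{equation}\label{e:contra}
N_T\le(2-2\gamma-4\varepsilon)\ln T .
\end{equation}
We show that the input then has bounded mean square along dyadic times. The $O$-terms
may depend on the path.

Fix an input channel $j$ and put $\phi_t=r_{t-1,1}$. By Lemma~\ref{l:chernoff} and
\eqref{e:gauss}, $\sum_{t\le T}\phi_t^2\ge\rho T/9$ for large $T$. Also
$\max_{t\le T}|\b u_t|\le T^{\gamma+\varepsilon}$ for large $T$. Apply
Lemma~\ref{l:det}(b) with $\b R\b x_t$ equal to a small constant multiple of
$[\phi_t;\,T^{-\gamma-\varepsilon}u_{t,j}]$. This gives
\[
\sum_{t\le T}\phi_t^2\sum_{t\le T}u_{t,j}^2-\Big(\sum_{t\le T}\phi_tu_{t,j}\Big)^2
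\le CT^{2\gamma+2\varepsilon}e^{N_T}\le CT^{2-2\varepsilon}.
\]
Let $\ell_T$ be the least squares coefficient of $u_{t,j}$ on $\phi_t$ over $t\le T$.
Dividing by $\sum_{t\le T}\phi_t^2$, we get
\begin{equation}\label{e:res}
\sum_{t\le T}(u_{t,j}-\ell_T\phi_t)^2=O(T^{1-2\varepsilon}).
\end{equation}
Use this for $T$ and for $2T$. The triangle inequality over $t\le T$ gives
$(\ell_{2T}-\ell_T)^2\sum_{t\le T}\phi_t^2=O(T^{1-2\varepsilon})$, so
$\ell_{2T}-\ell_T=O(T^{-\varepsilon})$. Hence the sequence $\ell_{2^n}$ converges. By
\eqref{e:res}, $\sum_{t\le T}u_{t,j}^2=O(T)$ along $T=2^n$.

This holds for every channel, so $\frac1T\sum_{t\le T}|\b v_t|=O(1)$ along $T=2^n$.
Theorem~\ref{t:lower} and \eqref{e:Lprop} now give $N_T\ge p\ln T-O(1)$ along this
sequence. Since $p\ge2$, this contradicts \eqref{e:contra}.

(b) We may assume that $\gamma\le\frac12$. Let $t_n=\lceil e^{n!}\rceil$ and
$a_n=(n+2)!$. Apply zero input before $t_1$. In the $n$th block $[t_n,t_{n+1})$, apply
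one pulse followed by a constant input:
\[
\b u_{t_n}=t_n^\gamma\,\b u^\circ,\qquad \b u_t=a_n\b u^\circ\quad(t_n<t<t_{n+1}).
\]
Since $\ln a_n=o(\ln t_n)$, the growth is at most $\gamma$.

Call $t$ \emph{steady} if $t_n+I+J+1<t<t_{n+1}$ for some $n$. Let $\bm\sigma\in\R^p$
consist of $I+1$ copies of the sign vector of $\sum_j\b B_j\b u^\circ$, and put
\[
\b s=[\b0;\b u^\circ;\ldots;\b u^\circ],\qquad \bar{\b x}_n=[\bm\sigma;\b0]+a_n\b s .
\]
At a steady time of block $n$, all activities in $\b z_t$ were produced by the input
$a_n\sum_j\b B_j\b u^\circ$. We have $a_n/\ln t_{n+1}\to\infty$, and almost surely
$\max_{t\le T}|\b e_t|=O(\sqrt{\ln T})$. Since $1-|\tanh y|\le2e^{-2|y|}$, it follows that
almost surely, for all large $n$,
\begin{equation}\label{e:steady}
|\b x_t-\bar{\b x}_n|\le1/t_{n+1}\qquad\text{at the steady times of block }n .
\end{equation}

Write $\|\b x\|_t=(\b x^\top\b K_t^{-1}\b x)^{1/2}\le C|\b x|$. If $\b m$ is the mean of
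$j$ of the vectors $\b x_1,\ldots,\b x_t$, then $\b K_t\succeq j\b m\b m^\top$, and so
$\|\b m\|_t\le j^{-1/2}$. Let $n$ be large and let $t$ be the $j$th steady time of block
$n$. Averaging over the first $j$ steady times and using \eqref{e:steady}, we obtain
\begin{equation}\label{e:first}
h_t\le\big(j^{-1/2}+C/t_{n+1}\big)^2\le1/j+C/t_{n+1}.
\end{equation}

The pulse provides a second bound. Block $n-1$ has at least $t_n/2$ steady times, so
$\|\bar{\b x}_{n-1}\|_t\le Ct_n^{-1/2}$. The sum $\b x_{t_n}+\cdots+\b x_{t_n+J}$ has
$\|\cdot\|_t$-norm at most $J+1$. It differs from $t_n^\gamma\b s$ by a vector of length
at most $Ca_n$. Hence $\|\b s\|_t\le Ca_nt_n^{-\gamma}$. Since
$\bar{\b x}_n=\bar{\b x}_{n-1}+(a_n-a_{n-1})\b s$ and $\gamma\le\frac12$, we get
\begin{equation}\label{e:second}
h_t\le Ca_n^4t_n^{-2\gamma}.
\end{equation}

Let $t_n\le T<t_{n+1}$. If $bT\ge1$, comparison with an integral gives
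$\sum_{j\le T}\min\{1/j,b\}\le1+\ln(bT)$. Each block has at most $I+J+2$ times that are
not steady, and each of these costs at most $1$. By \eqref{e:first} and
\eqref{e:second}, block $n$ therefore contributes at most
\[
\ln T-2\gamma\ln t_n+4\ln a_n+C
\]
to $N_T$. By \eqref{e:first}, every sufficiently late block $k<n$ contributes at most
$\ln t_{k+1}+C$. The times before $t_n$ thus contribute at most $(1+o(1))\ln t_n$ in
total. Altogether,
\[
N_T\le\ln T+(1-2\gamma+o(1))\ln t_n\le(2-2\gamma+o(1))\ln T .
\]
With part (a), this proves equality. \qed
\end{proof}

For almost all $\tanh$ networks with $p\ge2$, the best upper limit of $N_T/\ln T$ is
therefore $p$ for bounded stimuli and $2$ for stimuli of subpolynomial growth. It
reaches $1$ only at growth $\frac12$.

\section{Discussion and Conclusions}\label{s:disc}

We have determined how much of the driving noise is lost under the best interrogation of
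a sigmoid RNN. For a known horizon and no input delays, the answer is
$\min_{\b u\in\U}\Lambda_T(\b B\b u)$ samples, up to a bounded error. Without a horizon,
we have found the exact almost sure upper coefficient for almost all $\tanh$ networks.

The conflict between parameter and noise identification was observed in \cite{poczos08}
for single steps. Inequality \eqref{e:W} extends it to whole experiments. Given the input
weights and $\b V$, the data add $\b W_T$ to the precision of $\b F$. The largest
eigenvalue of $\b W_T$ has order $T$, by Lemma~\ref{l:chernoff} and \eqref{e:gauss}.
Thus $N_T\le\ln T+O(1)$ forces the other $p-1$ eigenvalues to stay bounded. The
heuristics of \cite{poczos08,poczos09} learn the parameters first. To reach the smallest
accumulated loss, one has to leave the recurrent weights unidentified in all directions
but one.

The two mechanisms behind latch interrogation are known separately. Fixed linear
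feedback makes regressors collinear, which is a classical obstacle to closed-loop
identification \cite{gustavsson77}. Strong inputs reduce the memory capacity of
saturating networks \cite{ballarin25}, and trained networks can move toward saturation to
attenuate pre-activation noise \cite{eckstein26}. Annabi et al.\ \cite{annabi26} drive a
system into saturation on purpose, in order to identify its connection matrix. Our
results show that the two mechanisms together give the optimal noise loss, and that no
adaptive policy does better by more than a constant.

Several restrictions should be kept in mind. Saturation helps because the noise in
\eqref{e:model} enters before the non-linearity and $\b r_t$ is observed exactly; the map
$g^{-1}$ would amplify any measurement error. Our loss is the accumulated squared error.
The error at the last step and the sum of posterior entropies lead to different
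long-term problems, which we have not treated. Theorem~\ref{t:free} concerns sample
paths, and we do not claim it for $\Et N_T$. Finally, for a known horizon and $J>0$,
Theorem~\ref{t:lower} and Corollary~\ref{c:fixed} apply, but the optimum on growing
domains remains open.

\end{document}
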